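# A Cover–Hart inequality for smoothed adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online 1-nearest neighbor rule when labels are noisy and instances come from an adaptive smoothed adversary. On i.i.d. data, the rule is asymptotically within a factor 2 of the Bayes risk. Against the adversary, we show that the corresponding factor is $\Theta(d)$ in $d$-dimensional Euclidean space, and never more than logarithmic in the inverse Bayes risk. In the sup norm, it is exponential in $d$.

## 1 Introduction

Consider a nearest neighbor learner facing a stream of instances in $\mathbb R^d$, with noisy labels from a finite set. In each round $t=1,2,\ldots$

- an adversary, who has seen all earlier instances and labels, picks a distribution $\mu_t$ and draws $x_t\sim\mu_t$;
- the learner finds the index $\mathrm{NN}_t$ of the closest earlier instance and predicts $\hat y_t=y_{\mathrm{NN}_t}$;
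- the label $y_t$ is drawn afresh from a fixed conditional distribution $P(\cdot\mid x_t)$.

We measure the learner by its asymptotic expected mistake rate,
$$\mathrm{er}:=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Pr(\hat y_t\ne y_t).$$

Throughout, $\nu$ is a probability measure with an arbitrary Lebesgue density. The adversary is *$\nu$-dominated at rate $\varepsilon$* if it always obeys $\mu_t(A)\le\varepsilon(\nu(A))$, where $\varepsilon$ is nondecreasing and tends to zero at zero. It is *$\sigma$-smoothed* if $\mu_t\le\nu/\sigma$. Let $f^*$ be a Bayes classifier, and define the noise level and Bayes risk by
$$p(x):=1-P(f^*(x)\mid x),\qquad L^*:=\int p\,d\nu .$$

When every $\mu_t$ equals $\nu$, the inequality of Cover and Hart (1967) gives $\mathrm{er}\le2L^*$, in any dimension and any norm. Dasgupta and So (2023) extended its noiseless case to dominated adversaries. We ask about the rest of the inequality.

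> **Question.** What becomes of the factor 2 against a smoothed adversary?

The benchmark is now $L^*/\sigma$. The Bayes classifier never does worse than this. If the noise is confined to a region of mass at most $\sigma$, an adversary that saturates that region forces this rate on every learner.

### 1.1 A negative result: one wrong label is enough

Without smoothing, no such inequality holds. Suppose that all labels on the line are 1, except that each is flipped with probability $p$. The adversary waits for a flipped label, at a point $z$, and then presents $z+c3^{-j}$ for $j=1,2,\ldots$, with $c$ small. Each of these has $z$ as its nearest neighbor, so the mistake rate is $1-p$.

A smoothed adversary lacks this precision. But it can still see which stored labels are wrong, keep other points out of their Voronoi cells, and return to those cells later. In high dimension, one point can be the nearest neighbor of exponentially many others, which suggests an exponential factor. This turns out to be correct for the sup norm and false for the Euclidean norm.

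### 1.2 Main results

Distances are Euclidean unless stated otherwise. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Theorem 1 (Smoothed Cover–Hart inequality).** *For every $d$, $\nu$ and $P$, and every $\sigma$-smoothed adversary,*
$$\mathrm{er}\le C\min\Big\{d,\ \log\frac e{L^*}\Big\}\cdot\frac{L^*}\sigma .$$

**Theorem 2 (Lower bounds).** *Let $\sigma\in(0,1)$, let $\nu$ be uniform on $[0,1]^d$, and let $Q$ be a subcube of volume $\min\{\sigma,1-\sigma\}$. Let all labels be 1, except that labels in $Q$ are flipped with probability $4^{-d}/2$. There are $\sigma$-smoothed adversaries for which*

*(a) $\mathrm{er}\ge c\,d\cdot L^*/\sigma$ in the Euclidean norm;*

*(b) $\mathrm{er}\ge c\,d^{-1}(4/3)^{d/2}\cdot L^*/\sigma$ in the sup norm.*

Thus the best Euclidean factor is 2 at $\sigma=1$ and is $\Theta(d)$ at every $\sigma<1$. When $\sigma=1/2$, the example has $\log(e/L^*)=\Theta(d)$, so the dimension-free term in Theorem 1 also has the optimal order.

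A weaker dimension-free bound holds for all dominated adversaries, even those that choose the labels.

**Theorem 3 (Stability under domination).** *Let the adversary be $\nu$-dominated at rate $\varepsilon$, and let it choose each $y_t$ after seeing $x_t$. If some fixed measurable classifier has asymptotic expected mistake rate at most $\beta\le 1$, then*
$$\mathrm{er}\le\inf_{0<\sigma\le1}\big\{C\beta^{1/9}/\sigma+\varepsilon(\sigma)\big\}.$$

Like the Cover–Hart inequality, these results are asymptotic and in expectation. We have not optimized the constants or the exponent $1/9$.

### 1.3 Related works

Smoothed analysis began with Spielman and Teng (2004), and was developed for online learning by Rakhlin et al. (2011) and Haghtalab et al. (2020). So (2023) shows how an adaptive sampler can arrange noise into spurious patterns. Bhattacharjee et al. (2025) prove that, under domination, voting over a suitably growing number of neighbors restores consistency. Our subject is the single-neighbor rule, which cannot average noise away.

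The closest result is the long-term influence bound of Dasgupta and So (2024), which holds almost surely in bounded upper doubling spaces. Applied to the mislabeled points, it gives a mistake rate of order $(L^*/\sigma)\log(e/L^*)$, with a constant that depends on the space. Their argument covers the sup norm, so Theorem 2(b) shows that this constant must be exponential in the dimension there. In Euclidean space, Theorem 1 makes the constant absolute, removes the logarithm in fixed dimension, and allows unbounded densities and supports.

Devroye et al. (2017) study the measure of Voronoi cells of i.i.d. samples. We use the same estimate as they do for the intersection of two balls. Other borrowed tools are credited where they appear.

## 2 Preliminaries

Write $|A|$ for Lebesgue measure, $A^\rho$ for the closed $\rho$-neighborhood of $A$, and $B(x,\rho)$ for a closed ball, with $B_\rho=B(0,\rho)$. Ties between neighbors have probability zero and are ignored. Set
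$$\psi(p):=p\min\{d,\log(e/p)\},\qquad\psi(0):=0.$$
On $[0,1]$, this function is continuous, nondecreasing, concave, and at least $p$.

### 2.1 Bounded streams

Most of the analysis takes place in a single cube.

**Definition (Bounded stream).** A *$\Lambda$-bounded stream* in a cube $Q$ is a process, adapted to a filtration $(\mathcal F_t)$, in which each round is either empty or produces a point $x_t\in Q$, with $\Pr(x_t\in A\mid\mathcal F_{t-1})\le\Lambda|A|$. It is *$p$-marked* if each point carries an adapted mark $b_t\in\{0,1\}$ with $\Pr(b_t=1\mid\mathcal F_{t-1},x_t)\le p$.

Fix a horizon $T$ and let $N=\Lambda|Q|T$, which bounds the expected number of points. In Sections 2 and 3 we rescale $Q$ to the unit cube, which leaves $N$ unchanged. Sums and counts run over nonempty rounds up to $T$. Define the radius $r$ by $|B_r|=1/N$.

Let $D_t(x)$ be the distance from $x$ to the points seen by time $t$, infinite if there are none. Let $\delta_t=D_{t-1}(x_t)$. For $\mathcal F_{t-1}$-measurable sets $A_t$, we have
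$$\mathbb E\,\#\{t:x_t\in A_t\}\le N\max_t\mathbb E|A_t|,\qquad \mathbb E|\{D_t\le\rho\}|\le(\rho/r)^d.\tag1$$
Points with $\delta_t\ge\rho$ are at least $\rho$ apart. So for $\rho\le1/(2d)$, comparing volumes gives
$$|Q^\rho|\le(1+2\rho)^d\le3,\qquad\#\{t:\delta_t\ge\rho\}\le3/|B_{\rho/2}|.\tag2$$

### 2.2 Birth cells

Call $x_t$ a *child* of $x_s$ if $x_s$ is its nearest earlier point in the stream.

**Definition (Birth cell).** The *birth cell* of $x_s$ at radius $R$ is the convex body
$$K_s(R):=\big\{x\in\mathbb R^d:\|x-x_s\|\le\min\{R,D_{s-1}(x)\}\big\}.$$

Voronoi cells only shrink, so $K_s(R)$ contains every child of $x_s$ within distance $R$. It is also determined before the mark of $x_s$ is drawn. For any sets $W_s$ determined by $(\mathcal F_{s-1},x_s)$, conditioning first on $\mathcal F_s$ and then on $(\mathcal F_{s-1},x_s)$ gives
$$\mathbb E\sum_sb_s\cdot\#\{t>s:x_t\in W_s\}\le pN\,\mathbb E\sum_s|W_s|.\tag3$$

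**Proof sketch of Theorem 1.** Mark the mislabeled points. By (3), their nearby children are controlled by the total volume of the birth cells. These cells overlap, but a potential argument shows that their total volume is only $O(d)$. For distant children, volume is too crude a measure. There we show that the bulk of a long cell can hold many well-separated children only if the cell has very large volume, which the same potential makes rare.

## 3 Influence of random marks

**Theorem 4 (Influence bound).** *In a $p$-marked, $\Lambda$-bounded stream, let $I_T$ be the number of children of marked points up to time $T$. Then*
$$\limsup_{T\to\infty}\ \mathbb E I_T/N\le C\psi(p).$$

### 3.1 The volume of birth cells

**Lemma 5 (Total volume).** *If $\alpha\ge1$ and $\alpha r\le1/(2d)$, then*
$$V(\alpha):=\mathbb E\sum_t|K_t(\alpha r)|\le3\alpha^2+6d\alpha^2(\alpha^2-1)\le6d\alpha^4 .$$

*Proof.* Let $R=\alpha r$. We track a truncated form of the $k$-means potential,
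$$\Phi_t=\int_{\mathbb R^d}\big(R^2-D_t(x)^2\big)_+\,dx .$$
The arrival of $x_t$ increases it by $\int g_+$, where
$$g(x)=\min\{R^2,D_{t-1}(x)^2\}-\|x-x_t\|^2 .$$
Each function $\|x-x_s\|^2-\|x-x_t\|^2$ is affine in $x$, so $g$ is concave. Moreover, $\{g\ge0\}=K_t(R)$ and $g(x_t)=\min\{R,\delta_t\}^2$.

For $\lambda\in[0,1]$, the set $\{g\ge\lambda g(x_t)\}$ therefore contains the copy of $K_t(R)$ shrunk toward $x_t$ by the factor $1-\lambda$. Integrating $(1-\lambda)^d$ yields
$$\Phi_t-\Phi_{t-1}\ge\frac{\min\{R,\delta_t\}^2}{d+1}\,|K_t(R)|.$$
On the other hand, (1) and (2) give
$$\mathbb E\Phi_T=\int_0^R2\rho\,\mathbb E|\{D_T\le\rho\}|\,d\rho\le\frac{2r^2}{d+2}+3(R^2-r^2).$$
Hence the rounds with $\delta_t\ge r/\alpha$ contribute at most $2\alpha^2+3(d+1)\alpha^2(\alpha^2-1)$ to $V(\alpha)$. By (1), the expected number of other rounds is at most $N\alpha^{-d}$. Each has a cell of volume at most $\alpha^d/N$, so together they contribute at most 1. ∎

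### 3.2 Isolated instances

The packing bound (2) loses a factor $2^d$. To avoid it, we combine the greedy step of the graph container method (Kleitman and Winston, 1982; Sapozhenko, 2001) with Hoffman's eigenvalue bound, in a Fourier form like that of de Oliveira Filho and Vallentin (2010).

**Lemma 6 (Few instances are isolated).** *Let $|B_R|=M/N$, where $M\ge1$ and $R\le1/(2d)$. Then*
$$\mathbb E\,\#\{t:\delta_t>R\}\le CN\min\big\{M^{-1/2}+e^{-d/8},\ M^{-1/8}\big\}.$$

*Proof.* Let $\theta=M^{-1/2}$, and define
$$U_t=\{x\in Q:D_t(x)>R\},\qquad A_t=\{x\in U_{t-1}:|U_{t-1}\cap B(x,R)|\le\theta|B_R|\}.$$
If $\delta_t>R$, then either $x_t\in A_t$, or $|U_{t-1}|-|U_t|>\theta M/N$. The second case occurs at most $N/(\theta M)$ times. By (1), the first bound follows once we show that $|A_t|\le3\theta+Ce^{-d/8}$.

Embed $Q$ in the torus of side $1+2R$. This torus has volume at most 3, and no new pairs of points of $Q$ come within distance $R$. Convolution with $\phi=\mathbb 1_{B_R}/|B_R|$ has eigenvalue 1 on constants. Its other eigenvalues have the form
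$$\Gamma(m+1)(2/u)^mJ_m(u),\qquad m=d/2,\quad u>0.$$
The Bessel function $J_m$ is positive on $(0,m]$ and is bounded by 1 in absolute value. So every eigenvalue is at least $-\kappa$, where by Stirling's formula
$$\kappa=\Gamma(m+1)(2/m)^m\le C\sqrt d\,(2/e)^{d/2}\le Ce^{-d/8}.$$
Since $A_t\subset U_{t-1}$, we obtain the required estimate from
$$\theta|A_t|\ge\langle\mathbb 1_{A_t},\phi*\mathbb 1_{A_t}\rangle\ge|A_t|^2/3-\kappa|A_t|.$$

When $M\le e^d$, the first bound implies the second. Otherwise (2) gives a count of at most $3N2^d/M\le3NM^{-1/8}$. ∎

### 3.3 Long cells

Say that round $t$ *reaches $a$* if $K_t(a)$ contains a point at distance $a$ from $x_t$. By convexity, this holds whenever $x_t$ has a child at distance greater than $a$.

**Lemma 7 (Few cells are long).** *Let $a=\alpha r$, where $\alpha\ge4$ and $a\le1/(4d)$. The expected number of rounds that reach $a$ is at most $9dN/\sqrt\alpha$.*

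*Proof.* Let $Z=\{z\in Q^a:D_{t-1}(z)\ge a\}$ and $u=2r\sqrt\alpha\le a$. If round $t$ reaches $a$, then $x_t\in Z^a$. If in fact $x_t\in Z^{a-u}$, then $\delta_t\ge u$. By (2), that happens at most $3N\alpha^{-d/2}$ times.

The inequality of Kneser (1951) implies $|Z^{\lambda a}|\ge\lambda^d|Z^a|$ for compact $Z$ and $\lambda\in[0,1]$. Since $Z^a\subset Q^{2a}$,
$$|Z^a\setminus Z^{a-u}|\le3\big(1-(1-u/a)^d\big)\le6d/\sqrt\alpha .$$
Apply (1) to these sets. ∎

**Lemma 8 (Few cells are small).** *Let $v_t=|K_t(r)|$. Then $\mathbb E\sum_t(Nv_t)^{-1/2}\le4N$.*

*Proof.* For $\theta\in(0,1]$, let $\rho=\theta^{1/d}r$ and $U=\{D_{t-1}\le\rho\}$. Every point of $B(x_t,\rho)\setminus K_t(r)$ lies in $U$. So if $Nv_t<\theta/2$, then $U$ covers more than half of $B(x_t,\rho)$.

By Fubini's theorem and Markov's inequality, the centers of such balls form a set of volume at most $2|U|$. Hence (1) gives $\mathbb E\,\#\{t:Nv_t<\theta/2\}\le2\theta N$. The expected sum is therefore at most $N\int_0^\infty\min\{1,4\lambda^{-2}\}\,d\lambda=4N$. ∎

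The next lemma uses two facts about log-concave distributions. This class contains the uniform distributions on convex bodies and their affine images.

- **Borell's inequality.** If $X$ is log-concave and $F$ is a seminorm, then $\mathbb EF(X)^{10}\le C(\mathbb EF(X)^2)^5$.
- **The slicing theorem** (Klartag and Lehec, 2025). A log-concave density on $\mathbb R^k$ with covariance $\Sigma$ is everywhere at most $C^k(\det\Sigma)^{-1/2}$.

See Brazitikos et al. (2014) for the first fact, and for the equivalence of this form of the second with the statement for convex bodies.

**Lemma 9 (Packing a convex cell).** *There is an absolute constant $\alpha_0\ge4$ with the following property. Let $a=\alpha r$ with $\alpha\ge\alpha_0$. Let $K\subset B_{2a}$ be a convex body with $v=|K\cap B_r|>0$. Then there is a set $W\subset K$ with $|W|\le C\alpha^{-5}|K|$ such that every $a$-separated subset of $K\setminus W$ has size at most*
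$$C+\big(\alpha^{-5}|K|/v\big)^{1/5}.$$

*Proof.* Let $X$ be uniform on $K$, with covariance $\Sigma$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Put $\tau=a/\sqrt\alpha=r\sqrt\alpha$. Let $k\ge0$ be the least integer with $\sum_{i>k}\lambda_i\le\tau^2$. Let $H$ be the affine subspace through $\mathbb EX$ spanned by the top $k$ eigenvectors, and set
$$W=\{x\in K:\operatorname{dist}(x,H)>a/4\}.$$
By Borell's and Markov's inequalities, $|W|/|K|\le C(\tau/a)^{10}=C\alpha^{-5}$.

An $a$-separated subset of $K\setminus W$ projects to an $(a/2)$-separated subset of a ball of radius $2a$ in $H$. So it has at most $9^k$ points. If $k\le20$, we are done. Otherwise, we claim that
$$v/|K|\le(C_1/\sqrt\alpha)^k\tag4$$
for an absolute constant $C_1\ge 1$. Taking $\alpha_0=(9^5C_1)^4$ then finishes the proof, since
$$\alpha^{-5}|K|/v\ge(\alpha^{1/4}/C_1)^k\ge9^{5k}.$$

To prove (4), let $G$ be a $k\times d$ standard Gaussian matrix, independent of $X$, with rows $g_j$. By Gram–Schmidt,
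$$\det(G\Sigma G^\top)=\prod_{j=1}^k\|\Pi_j\Sigma^{1/2}g_j\|^2,$$
where $\Pi_j$ projects onto the orthogonal complement of $\Sigma^{1/2}g_1,\dots,\Sigma^{1/2}g_{j-1}$. Given the earlier rows, the $j$th factor has mean
$$\operatorname{tr}(\Pi_j\Sigma)\ge\sum_{i\ge j}\lambda_i>\tau^2,$$
by minimality of $k$. As a nonnegative Gaussian quadratic form, it has second moment at most three times its squared mean. By the Paley–Zygmund inequality, it exceeds $\tau^2/2$ with conditional probability at least $1/12$. Thus the event
$$\mathcal E=\{\det(G\Sigma G^\top)\ge(\tau^2/2)^k\}$$
has probability at least $12^{-k}$.

For fixed $x\in B_r$, the Chernoff bound gives
$$\Pr\big(\|Gx\|>4r\sqrt k\big)\le(\sqrt2\,e^{-4})^k\le12^{-k}/2 .$$
Consequently,
$$\Pr\big(\mathcal E\text{ and }\|GX\|\le4r\sqrt k\big)\ge\frac{12^{-k}}2\cdot\frac v{|K|}.$$
Now fix $G\in\mathcal E$. By the slicing theorem, $GX$ has density at most $(C/\tau)^k$. A ball of radius $4r\sqrt k$ in $\mathbb R^k$ has volume at most $(Cr)^k$. So the left side is at most $(Cr/\tau)^k$, which proves (4). ∎

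### 3.4 Proof of Theorem 4

Assume $p>0$. We take $T$ large, so that $r$ is as small as needed.

*Case 1: $d>8\log(e/p)$.* Let $\alpha=p^{-2/d}\le e^{1/4}$. Then $\alpha^2-1\le C\log(1/p)/d$, and Lemma 5 gives $V(\alpha)\le C\log(e/p)$. By (3), children within distance $\alpha r$ contribute at most $CNp\log(e/p)$ to $\mathbb EI_T$. By Lemma 6 with $M=p^{-2}$, all other children contribute at most $CN(p+e^{-d/8})\le CNp$.

*Case 2: $d\le8\log(e/p)$.* It suffices to show that $\mathbb EI_T\le CdpN+O_d(1)$. Children within distance $\alpha_0r$ contribute at most $pNV(\alpha_0)\le CdpN$. By (2), only $O_d(1)$ children are at distance greater than $1/(4d)$.

Every other child is at a distance in $(a,2a]$, for some $a=\alpha r\le1/(4d)$ with $\alpha=2^j\alpha_0$ and $j\ge0$. Fix such a scale. The children of $x_s$ at this scale lie in $K_s:=K_s(2a)$, are $a$-separated, and exist only if $s$ reaches $a$. Apply Lemma 9 to $K_s$, with origin $x_s$, to obtain a set $W_s$.

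By (3) and Lemma 5, the children inside the sets $W_s$ contribute at most
$$CpN\alpha^{-5}V(2\alpha)\le CpNd/\alpha .$$
Next, use $x^{1/5}y^{4/5}\le x+y$ and $Nv_s\le1$. The number of children of $x_s$ at this scale outside $W_s$ is at most
$$\alpha^{-5}N|K_s|+C\,\mathbb 1\{s\text{ reaches }a\}\,(Nv_s)^{-1/4}.$$
This bound is determined before $b_s$ is drawn. By Lemmas 5, 7 and 8 and the Cauchy–Schwarz inequality, these children contribute at most
$$p\Big(\alpha^{-5}NV(2\alpha)+C\sqrt{9dN\alpha^{-1/2}}\,\sqrt{4N}\Big)\le CpN\big(d\alpha^{-1}+\sqrt d\,\alpha^{-1/4}\big).$$
Summing both contributions over $\alpha=2^j\alpha_0$ gives at most $CdpN$. ∎

## 4 From streams to adversaries

We now prove Theorems 1 and 3 by cutting the space into cubes. Let $h$ be the density of $\nu$.

**Lemma 10 (Approximation on cubes).** *Let $f$ be a measurable classifier, let $p:\mathbb R^d\to[0,1]$ be measurable, and let $\zeta>0$. There are finitely many disjoint cubes $Q$, numbers $h_Q>0$ and $p_Q\in[0,1]$, and a set $E$ containing everything outside the cubes, such that:*

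*(i) $\nu(E)\le\zeta$;*

*(ii) on each $Q\setminus E$, the classifier $f$ is constant, $h\le h_Q$, and $p\le p_Q$;*

*(iii) $\sum_Qh_Q|Q|\le2$ and $\sum_Qh_Q|Q|\,\psi(p_Q)\le2\int\psi(p)\,d\nu+\zeta$.*

*Proof.* Fix $\eta>0$ and consider the dyadic cubes of side $2^{-n}$ with positive $\nu$-mass. Set $h_Q=2\nu(Q)/|Q|$. Let $p_Q$ be $\eta$ plus the Lebesgue average of $p$ on $Q$, capped at 1. Call $x\in Q$ *good* if $h(x)\le h_Q$, $p(x)\le p_Q$, and $f=f(x)$ on more than half of $Q$.

By Lebesgue's differentiation theorem, $\nu$-almost every point is good for all large $n$. By bounded convergence, the second sum in (iii) tends to $2\int\psi(\min\{1,p+\eta\})\,d\nu$. Choose $\eta$ small, then $n$ large, and then a finite family of cubes carrying nearly all of the mass. Let $E$ be the complement of the good points in this family. ∎

We also use the theorem of Dasgupta and So (2023): in a separable metric space with a finite Borel measure $\nu$, if the labels are given by a concept with $\nu$-null boundary, then the nearest neighbor rule has almost surely vanishing mistake rate against any $\nu$-dominated adversary.

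Apply this to the concept that reports which of our cubes, if any, contains $x$. Call round $t$ *crossing* if $x_t$ lies in one of the cubes and $x_{\mathrm{NN}_t}$ lies outside that cube. By the theorem and bounded convergence, crossing rounds have rate zero. Here and below, the *rate* of a kind of round is the limit superior of its expected frequency.

**Lemma 11 (Arbitrary marks).** *Let the adversary be $\nu$-dominated at rate $\varepsilon$. Mark rounds in any adapted way, at rate at most $\beta\le1$. For each $\sigma\in(0,1]$, the rounds whose nearest neighbor is marked have rate at most $C\beta^{1/9}/\sigma+\varepsilon(\sigma)$. If the adversary is $\sigma$-smoothed, the term $\varepsilon(\sigma)$ may be dropped.*

*Proof.* Apply Lemma 10 with constant $f$ and $p$. Discard round $t$ if $\frac{d\mu_t}{d\nu}(x_t)>1/\sigma$. The set on which this happens has $\nu$-mass at most $\sigma$, so these rounds have rate at most $\varepsilon(\sigma)$. There are none if the adversary is $\sigma$-smoothed. Also discard the remaining rounds with $x_t\in E$, which have rate at most $\zeta/\sigma$.

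In each cube $Q$, the kept rounds form an $(h_Q/\sigma)$-bounded stream. Fix $M\ge1$, and define $R_Q$ by $(h_Q/\sigma)T|B_{R_Q}|=M$. A marked point in $Q$, kept or not, is followed in expectation by at most $M$ kept points of $Q$ within distance $R_Q$.

Any other kept, non-crossing round with a marked neighbor is farther than $R_Q$ from all earlier points of its stream. By Lemma 6 and (iii), such rounds have rate at most $CM^{-1/8}/\sigma$. The total rate is thus at most
$$\varepsilon(\sigma)+\zeta/\sigma+\beta M+CM^{-1/8}/\sigma .$$
Let $\zeta\to0$ and take $M=\beta^{-8/9}$, or let $M\to\infty$ if $\beta=0$. ∎

**Proof of Theorem 3.** Apply Lemma 10 to the given classifier $f$. Mark round $t$ if $y_t\ne f(x_t)$ or $x_t\in E$. Marks have rate at most $\beta+\varepsilon(\zeta)$. By (ii), a mistake requires a marked round, a marked nearest neighbor, or a crossing round. Apply Lemma 11 and let $\zeta\to0$. ∎

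**Proof of Theorem 1.** Apply Lemma 10 to $f^*$ and the noise level $p$. If a non-crossing round $t$ is a mistake, and $s=\mathrm{NN}_t$, then one of the following holds.

- The label $y_t$ differs from $f^*(x_t)$. This has rate at most $L^*/\sigma$.
- The point $x_t$ lies in $E$. This has rate at most $\zeta/\sigma$.
- The point $x_s$ lies in $E$. For $\zeta\le\sigma$, Lemma 11 bounds this rate by $C(\zeta/\sigma)^{1/9}/\sigma$.
- Both points lie in the same set $Q\setminus E$, and $y_s\ne f^*(x_s)$.

For the last case, the points in $Q\setminus E$ form an $(h_Q/\sigma)$-bounded stream. Marking those whose labels disagree with $f^*$ makes it $p_Q$-marked. Since $x_s$ is the nearest of all earlier points, $x_t$ is also its child within this stream. By Theorem 4, this case has rate at most $C\sum_Qh_Q|Q|\,\psi(p_Q)/\sigma$.

Now use (iii), let $\zeta\to0$, and apply Jensen's inequality:
$$\mathrm{er}\le\frac C\sigma\int\psi(p)\,d\nu\le\frac C\sigma\,\psi(L^*).\qquad∎$$

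## 5 Lower bounds

Both parts of Theorem 2 use one strategy: plant points, protect the mislabeled ones, and later sample around them. In this section, $p=4^{-d}/2$, so that $L^*=p|Q|$. Balls refer to the norm in use.

In each round, the adversary chooses an acceptance set in $Q$ and puts density $1/\sigma$ on it. It spreads the remaining mass uniformly over $[0,1]^d\setminus Q$. This is a $\sigma$-smoothed distribution because $|Q|\le\min\{\sigma,1-\sigma\}$.

Equivalently, each round independently offers a *candidate* with probability $|Q|/\sigma$. The candidate is uniform in $Q$, and its label is flipped with probability $p$. If the candidate lies in the acceptance set, it is played. In all other cases, the round is played outside $Q$.

### 5.1 Planting and harvesting

An *epoch* has $2n$ rounds. Put $N=n/\sigma$. The epoch is specified by deterministic sets $P_1,\dots,P_n\subset Q$ and a radius $R$ with $N|B_R|=M$, where $M$ does not depend on $n$.

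- In *planting* round $s\le n$, accept a candidate in $P_s$ unless it is within $2R$ of a seed. A *seed* is a point planted in this epoch whose label was flipped.
- In *harvest* round $t>n$, accept a candidate if it is within $R$ of a seed.

Condition on the history before the epoch. Let $P_s^\circ$ be the points of $P_s$ that are farther than $2R$ from the complement of $Q$ and from all instances in that history. When the length of the history is fixed, $|P_s\setminus P_s^\circ|\to0$ uniformly as $n\to\infty$. Define
$$\Delta=\big\{w\in B_R:N|B_R\cap(w+B_R)|\le\tfrac12\big\},\qquad q_s(z,w)=\prod_{u<s}\Big(1-\frac{|P_u\cap B(z+w,\|w\|)|}\sigma\Big).$$

**Lemma 12 (Yield of an epoch).** *If $p\,3^dM\le1/2$ and $n$ is large, then the expected number of mistakes in the epoch is at least $pNY/12$, where*
$$Y=\frac1\sigma\sum_{s\le n}\int_{P_s^\circ}\int_\Delta q_s(z,w)\,dw\,dz .$$

*Proof.* Suppose that planting round $s$ offers a flipped candidate $z\in P_s^\circ$, and harvest round $t$ offers an unflipped candidate $x=z+w$ with $w\in\Delta$. Consider the following events:

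1. No round $u<s$ offers a candidate in $P_u\cap B(x,\|w\|)$.
2. No other planting round offers a flipped candidate in $B(z,3R)$.
3. No other harvest round offers a candidate in $B(z,R)\cap B(x,R)$.

Suppose all three hold. Then $z$ becomes a seed and $x$ is accepted. The ball $B(x,\|w\|)$ lies inside $B(z,2R)$. So it contains no point from outside $Q$, none from earlier epochs, and none planted after $z$. By event 1, it contains none planted before $z$.

A harvested point in this ball is within $R$ of a seed, which must be $z$ by event 2. Event 3 then excludes all such points other than $x$. Hence $z$ is the nearest neighbor of $x$, and the learner errs.

Event 1 has probability $q_s(z,w)$. Given event 1, a union bound shows that event 2 fails with probability at most $p\,3^dM/(1-|B_R|/\sigma)$, which is at most $2/3$ for large $n$. Event 3 is independent of both, and has probability at least $1/2$ by the definition of $\Delta$.

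For fixed $t$, the resulting mistakes are disjoint events for different $s$, since they identify different nearest neighbors. Integrating over $z,w$ and summing over $s,t$ gives at least $p(1-p)NY/6$ mistakes in expectation. ∎

### 5.2 Proof of Theorem 2

Run epochs one after another, each with $n$ sufficiently large in terms of the number of preceding rounds. By Lemma 12, the expected mistake frequency at the end of an epoch is at least
$$\frac{pNY}{12\cdot3n}=\frac Y{36|Q|}\cdot\frac{L^*}\sigma .$$
It remains to bound $Y/|Q|$ from below.

*(a) The Euclidean norm.* Let $P_s=Q$. Define $\rho$ by $N|B_\rho|=1/2$, and let $R=1.1\rho$. Then $M=1.1^d/2$, so $p\,3^dM\le1/4$.

If $\rho\le\|w\|\le R$, then $B_R\cap(w+B_R)$ lies in the ball about $w/2$ of radius $\sqrt{R^2-\rho^2/4}<\rho$. So $w\in\Delta$. Writing $v=|B_{\|w\|}|$, we have
$$\frac1\sigma\sum_{s\le n}q_s(z,w)\ge\frac{1-(1-v/\sigma)^n}v\ge\frac{1-e^{-1/2}}v\ge\frac1{3v}.$$
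The integral of $1/v$ over this shell is $\log(|B_R|/|B_\rho|)=d\log1.1$. Therefore
$$Y\ge\big(|Q|-o(1)\big)\frac{d\log1.1}3 .$$

*(b) The sup norm.* Let $M=(4/3)^d/8$, so that $p\,3^dM=1/16$. Let $J=\lceil\sqrt M\,\rceil\le3\sqrt M$, and take $n$ divisible by $J$. Split the planting rounds into $J$ equal blocks. In block $j$, use
$$P_s=\big\{z\in Q:\ z_1\bmod3R\in[(j-1)R/J,\ jR/J)\big\}.$$
Thus planting advances along the first coordinate through thin slabs, and $|P_s^\circ|=|Q|/(3J)-o(1)$. Consider the displacements
$$\Delta'=\{w:(1-1/d)R\le w_1=\|w\|\le R\},\qquad|\Delta'|=\frac{1-(1-1/d)^d}{2d}|B_R|\ge\frac{|B_R|}{4d}.$$

We have $|B_R\cap(w+B_R)|=\prod_i(2R-|w_i|)$. If $w$ is uniform in $\Delta'$, then given $w_1$, its other coordinates are independent and uniform in $[-w_1,w_1]$. The product therefore has mean at most
$$|B_R|\Big(\frac34+\frac1{4d}\Big)^{d-1}\le2\Big(\frac34\Big)^d|B_R|=\frac1{4N}.$$
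By Markov's inequality, $|\Delta\cap\Delta'|\ge|B_R|/(8d)$.

For $z\in P_s$ and $w\in\Delta'$, the first coordinates of $B(z+w,\|w\|)$ lie in $[z_1,z_1+2R]$. This ball misses the slabs of all earlier blocks. It meets those of the current block in volume at most $|B_R|/(2J)$. Hence
$$q_s(z,w)\ge1-\frac nJ\cdot\frac{|B_R|}{2J\sigma}=1-\frac M{2J^2}\ge\frac12 .$$
Combining these estimates, for large $n$,
$$Y\ge\big(|Q|-o(1)\big)\frac M{48\,dJ}\ge c\,|Q|\,\frac{(4/3)^{d/2}}d.\qquad∎$$
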